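# A Pathwise Proof of the Finite-Time Bound for MCTS in Continuous POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the finite-time bound of Kong and Indelman for Monte Carlo Tree Search (MCTS) in Partially Observable Markov Decision Processes (POMDPs) with continuous observations. Their proof passes a polynomial tail bound up the tree. At every level it invokes a theorem on non-stationary bandits and a lemma on random transitions. We instead apply Hoeffding's inequality to the one-step Bellman residuals and finish with a deterministic induction. The argument covers fixed partitions and finite-branching partitions built during the search. It gives the same rate in the number of simulations, and improves the dependence on the failure probability from polynomial to polylogarithmic.

## 1 Introduction

POMDPs model sequential decisions in which the state is seen only through noisy observations. They are often solved online by MCTS, for example by POMCP (Silver and Veness, 2010) or POMCPOW (Sunberg and Kochenderfer, 2018). Finite-time analysis is difficult because the returns at a node are neither independent nor identically distributed: they depend on a search policy that keeps changing below that node.

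Kong and Indelman (2026a, Theorem 3) bound the root error of MCTS with a polynomial exploration bonus and a partitioned observation space. Their bound is the sum of an estimation error and a partition loss. The difficulty lies in the estimation error, for which they use the non-stationary bandit theory of Shah et al. (2022). That method alternates between an action step and an observation step. Each step is a concentration theorem for dependent returns, and the tail exponent shrinks at every level.

This work avoids both steps. The error at a node is exactly a sum of one-step residuals minus the cost of the suboptimal actions taken below it. All residuals are controlled on a single event. On that event, the polynomial bonus eventually exceeds the error, and from then on the usual UCB comparison limits the suboptimal choices. The waiting time affects only a constant, so the argument repeats at the parent with no further probability estimate.

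The contributions are the following.

- We prove concentration of the root estimate from a telescoping identity, Hoeffding's inequality and a deterministic induction. No bandit theorem is used.
- We deduce the main theorem of Kong and Indelman, proving its concentration hypothesis along the way. The result holds for every tail exponent and every positive bonus coefficient.
- We make one correction to the statement. If the observation space is disconnected, the constant in the partition loss must be allowed to depend on its diameter.

## 2 Background

Shah et al. (2022) introduced the level-by-level propagation of polynomial tails. Cömer et al. (2025) develop it for stochastic transitions. Tran et al. (2026) use it for power-mean backups on graphs, allowing tied actions and any positive bonus coefficient. A revision of Kong and Indelman's paper (2026b) studies a modified solver with weighted particles, through a four-term error decomposition and a gap-free UCB analysis. That is a different theorem, which we do not address.

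The closest precedent for our method is Coquelin and Munos (2007, Theorem 1). They fix one good event and bound the pseudo-regret by backward induction. Their transitions are deterministic, and their bonus is designed from the confidence level so that it is valid from the first visit. Our additional observation is that the given polynomial bonus, which does not involve the confidence level, becomes valid after a delay that the induction can absorb.

The other ingredients are known. The index comparison is that of Auer et al. (2002). Decomposing regret into action gaps is standard in episodic reinforcement learning; see, e.g., Simchowitz and Jamieson (2019). Light tails under polynomial exploration appear in Auger et al. (2013) for a different tree search, and in Simchi-Levi et al. (2022) for bandits. Our partition-loss argument follows Kong and Indelman (2026a), with a union bound adapted to a tree of random size.

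## 3 Preliminary

### 3.1 Partially Observable Markov Decision Processes

Consider a POMDP with a finite action set $\mathcal A$, observation space $\mathcal Z$, reward $r(x,a)$, discount $\gamma\in(0,1]$ and initial belief $b_0$. Decisions are made at depths $0,\dots,L-1$. For a belief $b$ and an action $a$, let $r(b,a)$ be the mean reward, $\nu_{b,a}$ the law of the next observation, and $\psi(b,a,z)$ the Bayesian update. The optimal values are $V_L^*=0$ and

$$
V_\ell^*(b)=\max_a\Big\{r(b,a)+\gamma\int V_{\ell+1}^*(\psi(b,a,z))\,\nu_{b,a}(dz)\Big\}. \tag{1}
$$

We write $V^*(b_0)=V_0^*(b_0)$.

### 3.2 MCTS in POMDP Planning

The search tree has history nodes $h$, each with a belief $b_h$, and action nodes $f=(h,a)$. Their common depth is written $|h|=|f|$.

A simulation starts at the root with a state drawn from $b_0$. At $h$ it selects an action and calls the generative model. This gives a reward $R$ and an observation, which determines a child $h'$. The state used at $h$ is either drawn afresh from $b_h$ or, as in POMCP, carried down from the parent. On its first arrival at a child, the solver may leave the tree and finish with a rollout.

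Let $N_f$ count the completed visits to $f$, and put $N_h=\sum_aN_{(h,a)}$. Let $\hat Q_f$ be the average discounted return from $f$. The estimate $\hat V_n$ is the average root return over $n$ simulations.

The exact values and gaps of the tree are defined by $V_h=0$ at depth $L$ and

$$
Q_f=\mathbb E[R+\gamma V_{h'}],\qquad V_h=\max_aQ_{(h,a)},\qquad \Delta_f=V_h-Q_f. \tag{2}
$$

The expectation is over one step from a state with law $b_h$, with the tree held fixed. Let $\Delta_{\min}$ be the smallest positive gap in the tree, or $\infty$ if there is none.

## 4 Finite-time Analysis in Discrete POMDP

We begin with discrete observations. There is one child per possible observation, $b_h$ is the posterior given $h$, and $V_{\rm root}=V^*(b_0)$.

### 4.1 Corrected-POMCP

At a node $h$ of depth $\ell$, the solver selects an untried action if there is one. Otherwise it maximizes $\hat Q_f+B_f$ over $f=(h,a)$, where

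$$
B_f=c_\ell\,N_h^{p_\ell}\,N_f^{-(1-\eta_{\ell+1})}. \tag{3}
$$

Ties are broken by a rule fixed before the simulation starts. The bonus parameters need only satisfy

$$
c_\ell>0,\qquad \tfrac12\le\eta_L\le\dots\le\eta_0<1,\qquad p_\ell=\eta_\ell(1-\eta_{\ell+1}). \tag{4}
$$

This includes the tunings of Kong and Indelman. In their notation, $\eta_\ell=\eta^{(\ell)}$, $p_\ell=\alpha^{(\ell+1)}/\xi^{(\ell+1)}$ and $c_\ell=(\beta^{(\ell+1)})^{1/\xi^{(\ell+1)}}$. Their constraint on $\alpha^{(\ell+1)}$ reads $\eta_{\ell+1}\le\eta_\ell<1$. Taking every $\eta_\ell=1/2$ gives the bonus $c_\ell N_h^{1/4}/\sqrt{N_f}$.

Throughout, we set $\theta=\frac12\min_\ell p_\ell$ and $d=\frac12\theta^{-L}$.

### 4.2 Theoretical Analysis

**Assumption 4.1.** Rewards satisfy $|r(x,a)|\le R_{\max}$.

**Assumption 4.2.** Every action node has at most $M$ children.

All returns and values are then bounded in absolute value by $V_{\max}=R_{\max}\sum_{\ell<L}\gamma^\ell$. There are at most $H=L(|\mathcal A|M)^L$ action nodes. No lower bound on observation probabilities is needed.

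**Theorem 1 (Concentration in discrete POMDPs).** *Under Assumptions 4.1 and 4.2, there is a constant $\kappa$, depending only on $V_{\max},|\mathcal A|,L,M,\Delta_{\min}$ and the bonus parameters, with the following property. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\hat V_n-V_{\rm root}|\le\kappa\,\log^d(e/\delta)\;n^{-(1-\eta_0)}. \tag{5}
$$

*Proof sketch.* Hoeffding's inequality bounds the residual sums at all nodes. Given these bounds, a backward induction shows that each suboptimal action at depth $\ell$ is selected $O(N_h^{\eta_\ell})$ times. The full proof is in Appendix A. ∎

Every polynomial tail follows. For any $\xi_0>0$, the number $\beta_0=2+\sup_{0<\delta<1}\delta\,(\kappa\log^d(e/\delta))^{\xi_0}$ is finite, and

$$
\kappa\log^d(e/\delta)<(\beta_0/\delta)^{1/\xi_0}\qquad\text{for all }\delta\in(0,1). \tag{6}
$$

## 5 Finite-time Analysis in Continuous POMDP

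### 5.1 Abstract Partitioning of Continuous Spaces

Let $D$ be a metric on $\mathcal Z$. Each action node $f=(h,a)$ keeps $m_f$ centers and has one child per distinct center. An observation is routed to the nearest center, the oldest one in case of a tie. This divides $\mathcal Z$ into cells.

Centers are observations generated at the node. They are added one at a time, before or during the search, and the decision to keep an observation is made before it is seen. A simulation that creates a center finishes with a rollout. Centers are never removed, and statistics are never reassigned.

We allow either of two conventions for the belief at a child.

- **Center beliefs.** The child with center $z^c$ has belief $\psi(b_h,a,z^c)$, and states are drawn afresh. This is the partitioned POMDP of Kong and Indelman.
- **Cell beliefs.** The child's belief is the average of $\psi(b_h,a,z)$ under $\nu_{b_h,a}$ conditioned on its cell. This is the law of a state carried down the tree, as in their Voro-POMCPOW pseudocode.

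From now on, $m_f$, the values (2) and $\Delta_{\min}$ refer to the tree after simulation $n$. Let $\mathcal H$ be its set of action nodes, and write $V^{p*}(b_0)=V_{\rm root}$.

### 5.2 Theoretical Analysis

We use the four regularity conditions of Kong and Indelman. Here $W^1$ is the Wasserstein-1 distance, $\alpha,\beta\in(0,1]$, and all constants are positive. Balls are closed and centered in $\mathcal Z$.

**Assumption 5.1.** $W^1(\psi(b,a,z),\psi(b,a,z'))\le L_\psi D(z,z')^\alpha$ for all $b,a,z,z'$.

**Assumption 5.2.** $|V_\ell^*(b)-V_\ell^*(b')|\le L_VW^1(b,b')^\beta$ for all $\ell,b,b'$.

**Assumption 5.3.** For $0<\rho\le1$, at most $C_{\rm cov}\rho^{-k}$ balls of radius $\rho$ suffice to cover $\mathcal Z$.

**Assumption 5.4.** At any node that can arise in the search, the observation law gives mass at least $c_\nu\rho^k$ to every ball of radius $\rho\le r_0$.

**Theorem 2 (Partition loss).** *Under Assumptions 4.1 and 5.1–5.4, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

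$$
|V^*(b_0)-V^{p*}(b_0)|\le\mathcal E(\delta):=\frac{\gamma(1-\gamma^L)}{1-\gamma}\,L_VL_\psi^\beta\,\max_{f\in\mathcal H}\left[C\left(\frac{\log(m_f|\mathcal H|/\delta)}{m_f}\right)^{1/k}\right]^{\alpha\beta}.
$$

*The constant $C$ depends only on $C_{\rm cov},c_\nu,r_0,k$ and, if $\mathcal Z$ is disconnected, on $\operatorname{diam}\mathcal Z$.*

The first fraction is read as $L$ when $\gamma=1$. If some node has no center, we set $\mathcal E=\infty$ and nothing is asserted.

*Proof sketch.* The Hölder conditions bound the loss by a power of the covering radius. A covering argument bounds that radius. The full proof is in Appendix B. ∎

**Remark 1.** Kong and Indelman do not list the diameter among the parameters of $C$. Appendix B gives a disconnected example showing that it cannot be omitted.

Their main theorem assumes that concentration holds for the finite-branching partitioned problem, which they analyze as a frozen instance of progressive widening. We prove this concentration under the following explicit form of that setting.

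**Assumption 5.5.** There are integers $M,J\ge1$ such that every action node has at most $M$ centers and receives none after its $J$-th visit.

We can now state the main theorem.

**Theorem 3 (MCTS estimation bound in continuous POMDPs).** *Let Assumptions 4.1 and 5.1–5.5 hold, and select actions by (3)–(4). For every $\xi_0>0$ there is $\beta_0>1$, a function only of $\xi_0$, $J$ and the quantities listed in Theorem 1, with the following property. For every $n\ge1$ and $\delta_1,\delta_2\in(0,1)$, with probability at least $1-(\delta_1+\delta_2)$,*

$$
|\hat V_n-V^*(b_0)|\le n^{-(1-\eta_0)}\Big(\frac{2\beta_0}{\delta_1}\Big)^{1/\xi_0}+\mathcal E(\delta_2). \tag{7}
$$

*Moreover:*

*(a) The first term may be replaced by $\kappa\log^d(e/\delta_1)\,n^{-(1-\eta_0)}$, where $\kappa$ now also depends on $J$.*

*(b) Without Assumption 5.5, (7) holds for any $\beta_0>1$, $\xi_0>0$ and $\eta_0$ such that each tail of $n^{1-\eta_0}(\hat V_n-V^{p*}(b_0))$ beyond $x$ has probability at most $\beta_0x^{-\xi_0}$ for all $x\ge1$.*

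Part (b) is the conditional form in which Kong and Indelman state the result.

*Proof sketch.* After $J$ visits to a node, all partitions on its path are final. Hoeffding's inequality therefore controls the later residuals, and the deterministic argument of Theorem 1 applies unchanged. The full proof is in Appendix C. ∎

### 5.3 Voro-POMCPOW

Assumption 5.5 holds with $J=1$ for a finite partition drawn in advance, and with $J=n_0$ for one frozen after $n_0$ simulations.

Voro-POMCPOW adds a center at $f$ whenever $m_f\le k_zN_f^{\alpha_z}$. Suppose that at most $M$ centers are allowed. Once $N_f\ge(M/k_z)^{1/\alpha_z}$, every visit adds a center until there are $M$. We may therefore take

$$
J=\lceil(M/k_z)^{1/\alpha_z}\rceil+M,
$$

so $J$ is determined by the branching factor and the solver's parameters. An uncapped run of length $n$ is the case $M=\lfloor k_zn^{\alpha_z}\rfloor+1$.

## 6 Conclusion

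The finite-time bound for MCTS in continuous POMDPs needs no concentration theory for non-stationary returns. It suffices to control one-step residuals and then count suboptimal actions along each sample path.

**Limitations.** Our constants grow doubly exponentially with $L$. As in the original theorem, they depend on the smallest gap and on the branching factor. The bound therefore gives no convergence rate when $M$ grows with $n$. Errors from approximating node beliefs by weighted particles are outside both the original theorem and ours.

# Supplementary Materials

## A Proof of Theorem 1

The *residual* of a visit to $f$ with reward $R$ and child $h'$ is

$$
e_f=R+\gamma V_{h'}-Q_f.
$$

If a rollout starts at $h'$, we use its return in place of $V_{h'}$. In both cases $|e_f|\le2V_{\max}$. Let $S_f(s)$ be the sum of the first $s$ residuals at $f$, with $S_f(0)=0$.

### A.1 The deterministic argument

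Given $w>0$, define constants from the leaves to the root by $K_L=0$ and

$$
U_\ell=H(w+2V_{\max}K_\ell),\qquad
K_\ell=K_{\ell+1}+1+\Big(\frac{U_{\ell+1}}{c_\ell}\Big)^{1/\theta}+\Big(\frac{2c_\ell}{\Delta_{\min}}\Big)^{1/(1-\eta_{\ell+1})}.
$$

Each level multiplies the degree in $w$ by $1/\theta$. Hence $U_0=O((1+w)^{2d})$, with an implied constant depending only on the quantities listed in Theorem 1.

**Lemma 1.** *Suppose that a run of $n$ simulations satisfies*

$$
|S_f(s)|\le w\min\{s^{1/2+\theta},\sqrt n\}\qquad\text{for all }f\text{ and }1\le s\le N_f. \tag{8}
$$

*Then $|\hat V_n-V_{\rm root}|\le U_0\,n^{-(1-\eta_0)}$.*

*Proof.*

**Step 1: Telescoping.** Let $G_f$ be the return from $f$ in one simulation. If $g$ is the next action node visited, then $G_f=R+\gamma G_g$, so

$$
G_f-Q_f=e_f+\gamma\,(G_g-Q_g-\Delta_g).
$$

At the last action node visited, $G_f-Q_f=e_f$. Write $g\succ f$ when $g$ is an action node strictly below $f$. Every simulation that visits such a $g$ also visits $f$. Iterating and summing over simulations gives, after any number of them,

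$$
N_f(\hat Q_f-Q_f)=\sum_{g\succeq f}\gamma^{|g|-|f|}S_g(N_g)-\sum_{g\succ f}\gamma^{|g|-|f|}\Delta_gN_g. \tag{9}
$$

Subtracting $\Delta_fN_f$ and summing over the root actions gives

$$
n(\hat V_n-V_{\rm root})=\sum_g\gamma^{|g|}\big(S_g(N_g)-\Delta_gN_g\big). \tag{10}
$$

**Step 2: Counting suboptimal actions.** We show by backward induction on $\ell$ that, after each simulation of the run,

$$
N_f\le K_\ell N_h^{\eta_\ell}\qquad\text{for every }f=(h,a)\text{ with }|f|\ge\ell\text{ and }\Delta_f>0. \tag{11}
$$

There is nothing to prove for $\ell=L$. Assume (11) for $\ell+1$. Since $K_\ell\ge K_{\ell+1}$ and $\eta_\ell\ge\eta_{\ell+1}$, only nodes $h$ of depth $\ell$ remain.

Consider a moment between simulations, and put $t=N_h$. Let $f=(h,a)$ have $s=N_f\ge1$. All counts below $f$ are at most $s$, and $s\le t$. By (8), (9) and the induction hypothesis,

$$
|\hat Q_f-Q_f|\le\frac Hs\big(ws^{1/2+\theta}+2V_{\max}K_{\ell+1}s^{\eta_{\ell+1}}\big)\le U_{\ell+1}\,t^\theta s^{-(1-\eta_{\ell+1})}.
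$$

On the other hand, $B_f\ge c_\ell\,t^{2\theta}s^{-(1-\eta_{\ell+1})}$. Thus, once $t\ge T:=(U_{\ell+1}/c_\ell)^{1/\theta}$, every tried action at $h$ satisfies $|\hat Q_f-Q_f|\le B_f$.

Suppose that a suboptimal $f$ is selected at counts $t\ge T$ and $s\ge1$. Then every action at $h$ has been tried. For an optimal $f^*$ at $h$,

$$
V_h\le\hat Q_{f^*}+B_{f^*}\le\hat Q_f+B_f\le Q_f+2B_f.
$$

Hence $\Delta_{\min}\le2B_f$, which by (3)–(4) means

$$
s\le(2c_\ell/\Delta_{\min})^{1/(1-\eta_{\ell+1})}\,t^{\eta_\ell}.
$$

Any other selection of $f$ has $s=0$ or $s\le t<T$. In all cases $s+1\le K_\ell(t+1)^{\eta_\ell}$, so (11) holds just after each selection of $f$. Between selections, $N_f$ is constant and $N_h$ does not decrease. This proves (11).

**Step 3: The root.** Substituting (8) and (11) into (10) gives

$$
n|\hat V_n-V_{\rm root}|\le H\big(w\sqrt n+2V_{\max}K_0n^{\eta_0}\big)\le U_0n^{\eta_0}.\qquad∎
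$$

### A.2 The probability estimate

We use the maximal form of Hoeffding's (1963) inequality. If $Y_j$ are the centered partial sums of independent variables taking values in an interval of length $\lambda$, then

$$
\mathbb P\Big(\max_{j\le s}|Y_j|\ge x\Big)\le2\exp\!\big(-2x^2/(s\lambda^2)\big)\qquad(x>0).
$$

**Lemma 2.** *Consider at most $F$ sequences with values in $[-2V_{\max},2V_{\max}]$. Suppose each is i.i.d., possibly conditionally on a $\sigma$-field of its own, and center it by its conditional mean. Put*

$$
w_F=V_{\max}\sqrt{8\big(\log(6F/\delta)+1/\theta\big)}.
$$

*With probability at least $1-\delta$, the centered partial sums of every sequence satisfy*

$$
\max_{j\le s}|Y_j|\le w_F\min\{s^{1/2+\theta},\sqrt n\}\qquad(1\le s\le n).
$$

*Proof.* Fix a sequence. Since $s^{2\theta}\ge\max\{1,2\theta\log s\}$, the bound $w_Fs^{1/2+\theta}$ fails at a given $s$ with probability at most

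$$
2\exp\!\big(-(\log(6F/\delta)+1/\theta)\,s^{2\theta}\big)\le\frac{\delta}{3Fs^2}.
$$

The bound $\max_{j\le n}|Y_j|\le w_F\sqrt n$ fails with probability at most $\delta/(3F)$. Summing over $s$ and over the sequences gives at most $\delta(\pi^2/6+1)/3<\delta$. ∎

### A.3 Conclusion of the proof

Condition on the earlier simulations and on the event that the current one reaches $f=(h,a)$. Then the state at $h$ has law $b_h$. This is immediate for a fresh draw. For a carried state, the action at each node is fixed before the simulation starts. Reaching $f$ therefore reveals exactly the observations on its path, and Bayes' rule gives $b_h$.

Conditioning on which simulation makes the $j$-th visit now shows that the successive pairs $(R,h')$ at $f$ are i.i.d. When the visits stop, we continue the sequence with independent copies.

Apply Lemma 2 to the at most $H$ sequences $R+\gamma V_{h'}$, whose means are $Q_f$. Their centered terms equal the residuals, except for at most $M$ rollouts per node. Each rollout changes a term by at most $2V_{\max}$. Hence, with probability at least $1-\delta$, (8) holds with

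$$
w=w_H+2MV_{\max}=O\big(\sqrt{\log(e/\delta)}\big).
$$

Lemma 1 and $U_0=O((1+w)^{2d})$ give (5). ∎

## B Proof of Theorem 2

If $L=1$ the loss is zero. Assume $L\ge2$ and that every node has a center, so that $|\mathcal H|\ge2$. Let $\varepsilon_f$ be the supremum over $z\in\mathcal Z$ of the distance from $z$ to the nearest center of $f$. Put $\varepsilon=\max_f\varepsilon_f$.

**Step 1: The loss in terms of $\varepsilon$.** Let $z$ lie in the cell of a child $h'$ of $(h,a)$. Under either convention, $b_{h'}$ is a mixture of beliefs $\psi(b_h,a,z')$ with $z'$ in that cell. Each such $z'$ has $D(z,z')\le2\varepsilon$. Convexity of $W^1$ and Assumptions 5.1–5.2 give, for $\ell=|h|$,

$$
|V_{\ell+1}^*(\psi(b_h,a,z))-V_{\ell+1}^*(b_{h'})|\le L_VL_\psi^\beta(2\varepsilon)^{\alpha\beta}.
$$

Let $E_\ell=\max_{|h|=\ell}|V_\ell^*(b_h)-V_h|$. Comparing (1) with (2) yields $E_\ell\le\gamma\big(L_VL_\psi^\beta(2\varepsilon)^{\alpha\beta}+E_{\ell+1}\big)$. Since $E_L=0$,

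$$
E_0\le(\gamma+\dots+\gamma^L)\,L_VL_\psi^\beta(2\varepsilon)^{\alpha\beta}. \tag{12}
$$

**Step 2: The covering radius.** Number the action nodes in order of creation. Put $r_1=\min\{1,r_0\}$ and $C_1=\max\{3/c_\nu,2C_{\rm cov}\}$. For integers $i,m\ge1$, let

$$
u=2im/\delta,\qquad \rho_{i,m}=\big(C_1\log(u)/m\big)^{1/k}.
$$

Suppose $\rho=\rho_{i,m}\le r_1$, and fix a cover as in Assumption 5.3. Given all earlier centers, their nodes, and the node receiving the next center, that center misses a given ball with probability at most $1-c_\nu\rho^k$. Thus the probability that node $i$ receives at least $m$ centers, and that its first $m$ leave some ball of the cover empty, is at most

$$
C_{\rm cov}\rho^{-k}e^{-c_\nu m\rho^k}\le mu^{-3}\le\frac{\delta}{8i^2m^2}.
$$

Here we used $\log u>1/2$. These probabilities sum to less than $\delta$.

Outside these events, let $f$ be node $i$. If $\rho_{i,m_f}\le r_1$, then $\varepsilon_f\le2\rho_{i,m_f}$. Otherwise we use $\varepsilon_f\le\operatorname{diam}\mathcal Z$, which is finite by Assumption 5.3. In both cases

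$$
\varepsilon_f\le C_2\,\rho_{i,m_f},\qquad C_2=\max\{2,\operatorname{diam}\mathcal Z/r_1\}.
$$

Since $i\le|\mathcal H|$ and $|\mathcal H|\ge2$, we have $\log(2im_f/\delta)\le2\log(m_f|\mathcal H|/\delta)$. Substitution into (12) proves the bound with $C=2C_2(2C_1)^{1/k}$.

If $\mathcal Z$ is connected, a cover by at most $C_{\rm cov}$ closed unit balls has a connected intersection graph. Hence $\operatorname{diam}\mathcal Z\le2C_{\rm cov}$, and the diameter can be removed from $C$. ∎

**The example for Remark 1.** Take $L=2$, states and actions in $\{0,1\}$, and $r(x,a)=x-a$. The state is redrawn uniformly at each step. For a parameter $y\ge1$, the observation is uniform on $[0,1]$ in state $0$ and on $[y+1,y+2]$ in state $1$.

Assumptions 5.1–5.4 hold with $\alpha=\beta=k=r_0=L_V=1$, $c_\nu=1/2$, $C_{\rm cov}=3$ and $L_\psi=1/y$. Use center beliefs and one center per node. The partitioned continuation value is then $0$ or $1$, while the true one is $1/2$. The loss is therefore always $\gamma/2$. For fixed $\delta$ we have $\mathcal E(\delta)=O(C/y)$, so $C$ must grow with $y$.

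## C Proof of Theorem 3

We may restrict attention to runs in which every node has a center, since otherwise $\mathcal E=\infty$. Every simulation follows a path in the final tree, so Lemma 1 applies with the values of that tree. It remains to verify (8).

**Step 1: The samples after $J$ visits.** Name each potential action node by the actions and child numbers on its path. There are at most $H$ names. Fix one, $f$, and condition on the search up to the end of the simulation that makes its $J$-th visit. If that visit never occurs, use zero sequences for $f$ below.

Every ancestor of $f$ has been visited at least as often as $f$. By Assumption 5.5, the partitions at $f$ and at all its ancestors are now final. The argument of Section A.3 therefore applies, with cells in place of observations. It shows that the later pairs $(R,u)$ of reward and child number at $f$ are conditionally i.i.d., with the law that defines $Q_f$ in (2).

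**Step 2: The residuals.** The values of the children of $f$ may depend on centers drawn later, so we treat all possible values at once. Apply Lemma 2, with $\delta=\delta_1$ and $F=2^MH$, to the sequences

$$
R+\gamma v_u,\qquad v\in\{-V_{\max},V_{\max}\}^M.
$$

A centered partial sum is affine in $v$. Its bound therefore extends from the vertices to the whole cube $[-V_{\max},V_{\max}]^M$. In particular it holds for the actual vector of child values, padded with zeros.

For that vector, the centered terms are the residuals after visit $J$, apart from at most $M$ rollouts. Each rollout, and each of the first $J$ visits, contributes at most $2V_{\max}$ more. Hence, except on an event of probability at most $\delta_1$, (8) holds with

$$
w=w_F+2(J+M)V_{\max}=O\big(\sqrt{\log(e/\delta_1)}\big).
$$

Lemma 1 then gives

$$
|\hat V_n-V^{p*}(b_0)|\le\kappa\log^d(e/\delta_1)\;n^{-(1-\eta_0)}. \tag{13}
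$$

**Step 3: Union bound.** By Theorem 2, $|V^{p*}(b_0)-V^*(b_0)|\le\mathcal E(\delta_2)$ except on an event of probability at most $\delta_2$. Adding (13) proves (a), and (6) then gives (7). For (b), replace (13) by the two assumed tail bounds at $x=(2\beta_0/\delta_1)^{1/\xi_0}$, whose probabilities sum to at most $\delta_1$. ∎
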